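# A Doubly Exponential Lower Bound on the Number of Magic Inference Rules for Chains of Conjunctive Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz's magic inference rules give the tightest probability bounds along a chain of three conjunctive events under arbitrary taxonomic knowledge. We determine how such rule systems must grow with the number $m$ of events. We consider sound rules over conjunctive events whose arithmetic is unrestricted and whose taxonomic side condition is a conjunction of possibly negated entailment tests. If each rule has at most $k$ probabilistic premises, where $2m-2\le k\le 2^m/m^3$, then the smallest system that is complete for chains of $m$ events has $2^{\Theta(2^m/\sqrt m)}$ rules. The lower bound, which uses taxonomies of exponential size, allows the rules to be iterated without limit. It holds even if the system only has to find some positive lower bound for a conditional probability that is entailed to be 1. We also show that, if side conditions are arbitrary, $2^{(2+o(1))m^2}$ rational functions are necessary and sufficient to list the least upper bounds. This many are needed already for point probabilities and an empty taxonomic knowledge-base.

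## 1 INTRODUCTION

Statistical knowledge usually comes together with strict knowledge about classes, and the two in combination may entail much more than either alone. Suppose that at least 90% of the physicians of a town are in private practice, while at most half of its surgeons are. If we add that every surgeon is a physician, it follows that at most 20% of the physicians are surgeons.

Such bounds can be found globally, by linear programming [10, 17], or locally, by applying inference rules again and again [9, 23]. For the local approach, Lukasiewicz [14] found rules that yield the tightest bounds for a biconnected chain of three conjunctive events under any taxonomic knowledge. Each bound is a minimum or maximum of operands, and each operand carries a guard that says when it may be used. His rule CHAINING has twenty operands. One of them is $(1-u_1)/(1-y_2)$, guarded by a class inclusion and by $u_1>y_2$, and it produces the 20% above.

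Lukasiewicz doubted that such 'magic' rules could be worked out for larger premises. He also proved that no system of rules with a bounded number of probabilistic premises is globally complete for conjunctive events [14, 15]. That proof says nothing once a rule may use all probabilistic formulas of the knowledge-base at once. Our first question is therefore how many guarded operands a chain of $m$ events requires, and whether iteration can reduce this number. Our second question is how much of this size remains if the guards may be arbitrary.

Earlier work shows that rules for larger premises exist. Building on Hailperin [10], Jaeger [12] derives optimal rules automatically from their inference patterns. For trees of basic events with point probabilities and no taxonomic knowledge-base, a local technique is complete and runs in linear time [16]. Atserias, Balcázar, and Piceno [2] characterize entailment among probabilistic implications with a common threshold, relative to classical implications. On the negative side, there are NP-hardness results [13, 16]. For one fixed logical structure, the optimal linear inequalities among $d$ probabilities are the facets of a 0/1-polytope, and the largest possible number of such facets is $2^{\Theta(d\log d)}$ [4]. We know of no earlier quantitative lower bound for rules that must work under all taxonomies.

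As a first contribution, we show that a smallest complete system for chains of $m$ events has $2^{\Theta(2^m/\sqrt m)}$ rules. Here, as in [14], all formulas are over conjunctive events, and a guard is a list of conditions that must all hold. The permitted number of probabilistic premises may be anything between $2m-2$ and $2^m/m^3$. The arithmetic of the rules and the length of derivations are unrestricted. A system with too few rules derives no positive lower bound for some query whose tight answer is $[1,1]$. The limit $2^m/m^3$ is optimal up to a polynomial factor.

As a second contribution, we show that the least upper bounds for chains of $m$ events are made up of $2^{(2+o(1))m^2}$ different rational functions. This count does not depend on the form of the guards. It is reached with an empty taxonomic knowledge-base, through the taxonomic knowledge implicit in conjunctions.

Section 2 fixes the framework and the notion of a rule. Section 3 presents the example behind the first result. Sections 4 and 5 prove the two results, Section 6 discusses their scope, and Section 7 concludes.

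## 2 TECHNICAL PRELIMINARIES

We use the framework of [14]. Let $\mathcal B$ be a finite set of *basic events*. A *conjunctive event* is $\bot$, $\top$, or a conjunction of basic events. We write $GH$ for $G\wedge H$ and identify equivalent conjunctions. A *world* is a subset of $\mathcal B$, read as the set of basic events that are true. An *interpretation* $Pr$ is a probability distribution on the worlds.

Let $G$ and $H$ be conjunctive events. $Pr$ satisfies the *taxonomic formula* $G\to H$ iff this implication is true in every world of positive probability. It satisfies the *probabilistic formula* $(H|G)[l,u]$, where $l,u\in[0,1]$, iff
$$l\cdot Pr(G)\le Pr(GH)\le u\cdot Pr(G).$$
Models and logical consequence $\models$ are defined as usual. A conjunctive event is true in $\omega\cap\omega'$ iff it is true in both $\omega$ and $\omega'$. Hence the worlds that satisfy a set of taxonomic formulas are closed under intersection.

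A *knowledge-base* $KB=TKB\cup PKB$ consists of a set $TKB$ of taxonomic formulas and a set $PKB$ of probabilistic formulas. It is *consistent* iff $KB\not\models G\to\bot$ for each $(H|G)[l,u]\in PKB$. It is *coherent* iff each such formula satisfies
$$l=1\iff TKB\models G\to H,\qquad u=0\iff TKB\models GH\to\bot .$$

An *$m$-chain* is a coherent and consistent knowledge-base whose $PKB$ gives an interval for $(E_{i+1}|E_i)$ and one for $(E_i|E_{i+1})$, for $1\le i<m$. As in [14], the conjunctive events $E_1,\dots,E_m$ need not be different, and $TKB$ is arbitrary. The *tight answer* of the chain is the interval from the infimum to the supremum of $Pr(E_m|E_1)$ over all models with $Pr(E_1)>0$.

A *rule* with $k$ premises consists of:

- a finite set $\mathcal V$ of event variables;
- premise patterns $(H_1|G_1),\dots,(H_k|G_k)$ and a conclusion pattern $(H_0|G_0)$, built from conjunctive events over $\mathcal V$;
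- a *guard*, which is a set of tests $TKB\models G\to H$ or $TKB\not\models G\to H$ with conjunctive events $G,H$ over $\mathcal V$;
- an arbitrary relation $R\subseteq[0,1]^{2k+2}$ between the bounds of the premises and those of the conclusion.

An *instance* for a given $TKB$ consists of a substitution $\sigma$ of conjunctive events for the variables that makes all tests true, and a tuple of bounds from $R$. A rule may additionally demand that $TKB$ together with the premises be coherent, or consistent, or both. It is *sound* iff in every instance, over any set of basic events, the conclusion follows from $TKB$ and the premises.

Each guarded operand of [14] is a rule in this sense, with its numerical conditions placed in $R$. One further rule, which intersects two intervals, forms the minima and maxima. We do not limit the number of variables or tests in a rule.

A *derivation* from $KB$ is a finite sequence of probabilistic formulas over $\mathcal B$. Each belongs to $PKB$ or is the conclusion of an instance whose premises occur earlier. We also allow any taxonomic consequence of a single derived formula to be added to $TKB$ along the way. A set of rules is *complete for $m$-chains* iff it derives the tight answer of every $m$-chain.

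The *type* of an instance consists of the rule, the events $\sigma(G_j),\sigma(H_j)$ for $0\le j\le k$, and the outcomes of the tests $TKB\models\sigma(G_j\to H_j)$ and $TKB\models\sigma(G_jH_j\to\bot)$ for $1\le j\le k$. The next lemma says that instances of one type can only exploit what their taxonomies have in common.

**Lemma 2.1** *Consider instances of one type of a sound rule, for taxonomic knowledge-bases $TKB_d$, $d\in\mathcal C$, over the same basic events. Suppose that every world of positive probability under $Pr$ is the intersection of two worlds, each of which satisfies some $TKB_d$. If $Pr$ satisfies the premises of one of these instances, then it satisfies the conclusion of that instance.*

**Proof.** Let $\sigma_d$ be the substitutions, and let $c\in\mathcal C$ index the instance in question. Regard $\mathcal V$ as a set of basic events. Let $TKB^*$ contain all taxonomic formulas $\varphi$ over $\mathcal V$ such that $TKB_d\models\sigma_d(\varphi)$ for every $d\in\mathcal C$.

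This set contains all its taxonomic consequences. So a test that has the same outcome for all $d$ has this outcome for $TKB^*$, too. Hence the identity substitution, with the bounds of instance $c$, satisfies the guard for $TKB^*$, and it is coherent if instance $c$ is. It is also consistent if instance $c$ is, since $\sigma_c$ turns models of $TKB_c$ and the premises into models over $\mathcal V$. It is therefore an instance of the rule.

For each world $\omega$ of positive probability, write $\omega=\omega_1\cap\omega_2$ with $\omega_i$ satisfying $TKB_{d_i}$, and put
$$\omega^*=\{v\in\mathcal V:\omega_1\models\sigma_{d_1}(v)\}\cap\{v\in\mathcal V:\omega_2\models\sigma_{d_2}(v)\}.$$
Both sets on the right satisfy $TKB^*$, so $\omega^*$ does. If $E$ is one of the $G_j,H_j$, then $\sigma_{d_1}(E)=\sigma_{d_2}(E)=\sigma_c(E)$, and thus $\omega^*\models E$ iff $\omega\models\sigma_c(E)$. So the image of $Pr$ under $\omega\mapsto\omega^*$ satisfies $TKB^*$ and the premises of the new instance. By soundness it satisfies the conclusion, which proves the claim. □

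All logarithms below have base 2.

## 3 EXAMPLE

Let $n\ge4$ be even, let $\mathcal S$ be the set of all $n/2$-element subsets of $\{1,\dots,n\}$, and let $M=|\mathcal S|$. The basic events are $A,B,U,X_1,\dots,X_n$, and $X_I$ denotes the conjunction of all $X_i$ with $i\in I$. We consider the following chain of $n+5$ events:
$$A,\ \top,\ B,\ \top,\ X_1,\ \dots,\ X_n,\ U .$$
Repeating $\top$ makes it one event longer. For a parameter $\kappa\in(0,1)$, let $PKB$ consist of the point probabilities in Table 1.

Table 1: Probabilistic Knowledge

| Conditional probability | Value |
|---|---|
| $(\top\mid A)$, $(\top\mid B)$, $(\top\mid X_1)$, $(U\mid X_n)$ | $1$ |
| $(A\mid\top)$, $(B\mid\top)$, $(X_1\mid\top)$ | $1/4$ |
| $(X_{i+1}\mid X_i)$, $(X_i\mid X_{i+1})$ | $\kappa$ |
| $(X_n\mid U)$ | $1/2$ |

These formulas entail $Pr(A)=Pr(B)=Pr(X_i)=1/4$ and $Pr(U)=1/2$.

We use worlds with a *label* $y\in\{A,B,0\}$. The label says which of $A$ and $B$ is true, with $0$ for neither. In the *inner world* $(S,y)$, where $S\in\mathcal S$, the other true basic events are $U$ and the $X_i$ with $i\in S$. In the *outer world* $(o,y)$, no other basic event is true.

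A *coloring* is a map $c:\mathcal S\to\{A,B\}$. Let $TKB_c$ be the set of all taxonomic formulas that are true in the three outer worlds and in all worlds $(S,c(S))$. Let $KB_c=TKB_c\cup PKB$.

**Lemma 3.1** *The models of $KB_c$ are exactly the models of $PKB$ that are concentrated on $(o,0)$ and the worlds $(S,c(S))$. If a model exists, then $KB_c$ is coherent and consistent, and its tight answer for $(U|A)$ is $[1,1]$.*

**Proof.** $TKB_c$ contains $X_i\to U$, $AB\to\bot$, $X_I\to\bot$ for $|I|>n/2$, and $X_S\to c(S)$ for $S\in\mathcal S$. In a model, $\sum_iPr(X_i)=\frac n2Pr(U)$. So every world of positive probability is outer or has the form $(S,c(S))$. Then $Pr(UA)+Pr(UB)=1/2=Pr(A)+Pr(B)$. Hence $(o,A)$ and $(o,B)$ have probability 0, and $Pr(U|A)=1$. The converse inclusion holds by the definition of $TKB_c$.

In a model, all events of the chain and all conjunctions of neighbors have positive probability. So $KB_c$ is consistent, and $TKB_c$ makes no neighbors disjoint. The implications that correspond to the value 1 in Table 1 belong to $TKB_c$, and the model refutes those that correspond to smaller values. This is coherence. □

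All these chains have the same answer for the same reason: each $X_S$ implies $A$ or $B$. A guard cannot express this disjunction. It has to say which of the two is implied.

For a single application of a rule, this gives a lower bound at once. Take $\kappa=(n/2-1)/(n-1)$ and a coloring $c$ that uses each color $M/2$ times. Probability $1/2$ on $(o,0)$ and $1/(2M)$ on each $(S,c(S))$ is a model of $KB_c$. If $d$ is another such coloring, some $S$ has $c(S)=A$ and $d(S)=B$. Move probability $1/(2M)$ from $(S,A)$ to $(S,0)=(S,A)\cap(S,B)$, and the same amount from $(o,0)$ to $(o,A)$. The result satisfies $PKB$ and has $Pr(U|A)<1$. By Lemma 2.1, no guarded operand yields the lower bound 1 for both $c$ and $d$.

A locally complete CHAINING rule in the format of [14] therefore has at least $\binom M{M/2}$ operands. This is more than $10^{20}$ for 13 events and more than $10^{74}$ for 15 events.

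This argument does not cover iteration. A derivation might inspect the taxonomy piece by piece and store its findings in intermediate bounds. We show next that, for suitable colorings, it cannot.

## 4 THE NUMBER OF INFERENCE RULES

**Theorem 4.1** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $m$.*

*a) Let $\mathcal R$ be a set of sound rules with at most $2^m/m^3$ premises each. Suppose that $\mathcal R$ derives a positive lower bound for $(E_m|E_1)$ from every $m$-chain with tight answer $[1,1]$. Then*
$$|\mathcal R|\ \ge\ 2^{\gamma\,2^m/\sqrt m}.$$
*It suffices to assume this for the chains with one fixed $PKB$, whose entries are the point probabilities $1/4$, $1/2$, and $1$.*

*b) Some set of $2^{O(2^m/\sqrt m)}$ sound rules with $2m-2$ premises each is complete for $m$-chains.*

*c) Some set of three sound rules with at most $(m+1)2^m+2m$ premises each is complete for $m$-chains.*

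For part a), we show that a probabilistic formula depends either on very few colors or on a constant fraction of them. We then look at the first step of a derivation that crosses this gap. Locating and counting such critical steps is an idea from proof complexity [5, 11]. Our use of a random coloring is akin to random sampling in linear programming [7]. That a disjunctive theory may have many incomparable Horn strengthenings is known from [22].

In this section, $\kappa=1/2$, and $n$ is the even one of $m-5$ and $m-6$. Write $x_i(S)=[i\in S]$, where brackets denote truth values. Let $\mathcal Q$ be the space of functions on $\mathcal S$ spanned by all $x_i-1/2$ and $x_ix_{i+1}-1/4$. A distribution on $\mathcal S$ is *balanced* iff it gives every $q\in\mathcal Q$ the mean 0. An interpretation on the inner and outer worlds satisfies $PKB$ iff $Pr(U)=1/2$, $Pr(A)=Pr(B)=1/4$, and the distribution of $S$ given $U$ is balanced.

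Take a perfect matching of $\{1,\dots,n\}$ that contains no pair $\{i,i+1\}$. Its *cube* consists of the $2^{n/2}$ sets that contain exactly one element of each pair. The uniform distribution on a cube is balanced.

A subset of $\mathcal S$ is *simple* iff it has the form
$$\{S\in K:\ q(S)+a+b\,[I\subseteq S]+b'\,[I'\subseteq S]>0\},$$
where $K$ is a cube or $\mathcal S$ itself, $q\in\mathcal Q$, $a,b,b'\in\mathbb R$, and $I,I'\subseteq\{1,\dots,n\}$. Let $r=3n^2$. A coloring is *good* iff every monochromatic simple set has fewer than $r$ elements. Since $\mathcal S$ is simple, a good coloring uses both colors.

**Lemma 4.2** *Let $n$ be sufficiently large.*

*a) At least half of all colorings are good.*

*b) For a good coloring, a color $y$, and $S_0\in\mathcal S$, there is a balanced distribution whose support contains $S_0$ and otherwise only sets of color $y$.*

*c) For $J\subseteq\mathcal S$ with $|J|\le M/1000$, there is a balanced distribution that vanishes on $J$.*

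**Proof.** a) The sets $\{f>0\}$, with $f$ from a $d$-dimensional space of functions on $\mathcal S$, have VC-dimension at most $d$. By Sauer's lemma [21], there are at most $(M+1)^d\le2^{nd}$ of them. So there are at most $n^n4^n2^{n(2n+2)}$ simple sets. A set with at least $r$ elements is monochromatic under a random coloring with probability at most $2^{1-3n^2}$. A union bound gives the claim.

For b) and c), let $K$ be a cube, and let $q\in\mathcal Q$ not vanish identically on $K$. We claim that
$$|\{S\in K:q(S)>0\}|\ \ge\ |K|/324. \tag{1}$$
On $K$, the function $q$ is a polynomial of degree at most 2 in independent uniform signs, with mean 0. Scale it so that $\mathbb Eq^2=1$. Bonami's lemma [19, Chapter 9] states that $\mathbb Eq^4\le9^{\deg q}(\mathbb Eq^2)^2$, which is at most 81. Hölder's inequality gives $\mathbb E|q|\ge1/9$, and so $\mathbb E\max(q,0)\ge1/18$. The Cauchy–Schwarz inequality now yields (1).

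Suppose that $L\subseteq K$ meets all the sets in (1). Then some balanced distribution has support exactly $L$. Otherwise, Stiemke's theorem of the alternative would give a $q\in\mathcal Q$ that is nonpositive and not identically zero on $L$, and $L$ would miss the set in (1) for this $q$.

b) Join $i\in S_0$ to $j\notin S_0$ whenever $|i-j|\ne1$. This bipartite graph has minimum degree at least $n/2-2\ge n/4$, so it has a perfect matching by Hall's theorem. Thus $S_0$ lies in a cube $K$. The sets in (1) are simple and have at least $r$ elements, so they contain both colors. Take $L=\{S\in K:c(S)=y\}\cup\{S_0\}$.

c) By the first three terms of inclusion–exclusion, a uniformly random perfect matching contains some pair $\{i,i+1\}$ with probability at most
$$1-\frac{n-2}{2(n-1)}+\frac{n-4}{6(n-1)}=\frac23 .$$
Choosing a random element from each pair of a uniformly random perfect matching gives a uniformly random member of $\mathcal S$. Hence some cube $K$ has $|K\cap J|\le3|K|/1000<|K|/324$. Take $L=K\setminus J$. □

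Fix a good coloring $c$. For $J\subseteq\mathcal S$, a *$J$-model* is a model of $PKB$ on the inner and outer worlds that gives probability 0 to every $(S,y)$ with $S\in J$ and $y\neq c(S)$. So a $J$-model has to respect only the colors in $J$. Enlarging $J$ removes models, and the $\mathcal S$-models are the models of $KB_c$.

The *rank* of a probabilistic formula, or of a linear inequality in $Pr$, is the least size of a set $J$ such that all $J$-models satisfy it. It is $\infty$ if there is no such set. The formulas in $PKB$ have rank 0.

**Lemma 4.3** *Let $c$ be good. Then $KB_c$ has a model. Moreover, let $|J|\le M/1000$ and $S_0\in\mathcal S$. Then some $J$-model gives positive probability to $(S_0,c(S_0))$ and to all three outer worlds, and probability 0 to every other world with label $A$.*

We call it the *test model* for $S_0$.

**Proof.** By Lemma 4.2 b), there are balanced distributions $\pi_A$ and $\pi_B$ on the sets of color $A$ and $B$, respectively. Probability $\pi_y(S)/4$ on $(S,y)$ and $1/2$ on $(o,0)$ defines a model of $KB_c$.

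For the test model, take $\pi$ from Lemma 4.2 b) for $S_0$ and the color $B$, and take $\pi'$ from Lemma 4.2 c). Put $\pi(S)/8$ on $(S,c(S))$, put $3\pi'(S)/8$ on $(S,0)$, and put $1/8$ on $(o,0)$. Divide the remaining $3/8$ between $(o,A)$ and $(o,B)$ so that $Pr(A)=Pr(B)=1/4$. Each of the two receives at least $1/8$. □

The next lemma provides the gap.

**Lemma 4.4** *Let $c$ be good. Every probabilistic formula of rank at most $M/1000$ has rank at most $6r$.*

**Proof.** Let $(H|G)[l,u]$ hold in all $J$-models, where $|J|\le M/1000$. Then it holds in the test models for this $J$ and in all $\mathcal S$-models. The formula says that $\mathbb Ef\ge0$ for the *lower function* $f=[GH]-l[G]$ and for the *upper function* $f=u[G]-[GH]$. We show that each of these two inequalities has rank at most $3r$.

The event $AB$ is false in all inner and outer worlds. If $G$ is $\bot$ or contains both $A$ and $B$, then $f=0$ on these worlds. If only $GH$ contains both, we may replace $H$ by $\bot$. By the symmetry between $A$ and $B$, we may thus assume that $B$ occurs in neither $G$ nor $H$. Then $f(w,B)=f(w,0)$ for all $w\in\mathcal S\cup\{o\}$. Put
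$$\Delta(w)=f(w,A)-f(w,0).$$

*Claim.* Let $f$ be the lower or upper function of a formula without $B$. If $\mathbb Ef\ge0$ in all $\mathcal S$-models, and $\Delta(S)\le\Delta(o)$ for all $S\in\mathcal S$, then $\mathbb Ef\ge0$ has rank at most $2r$.

By Lemma 3.1, the $\mathcal S$-models correspond to the balanced distributions $\pi$ that give color $A$ the probability $1/2$. Such distributions exist, and for each of them
$$2\,\mathbb Ef=\sum_S\pi(S)\big(f(S,c(S))+f(o,0)\big)\ge0 .$$
By linear programming duality, there are $q\in\mathcal Q$ and $\alpha\in\mathbb R$ such that
$$g(S,y)=f(S,y)+f(o,0)+q(S)+\alpha\big([y=A]-\tfrac12\big)$$
satisfies $g(S,c(S))\ge0$ for all $S$. The sets $\{S:g(S,A)<0\}$ and $\{S:g(S,B)<0\}$ are therefore monochromatic. They are also simple, so their union $J'$ has at most $2r$ elements. Since $g(S,0)=g(S,B)$, we have $g\ge0$ on every inner world that a $J'$-model may use.

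Take any $J'$-model, and let $\eta$ be the probability of $(o,A)$. The inner worlds with label 0 have total probability at least $1/2-(1/4-\eta)-1/4=\eta$. Those of positive probability have $S\notin J'$. Relabel an amount $\eta$ of this probability from 0 to $A$, and move the probability of $(o,A)$ to $(o,0)$. The result is again a $J'$-model. Since $\Delta(S)\le\Delta(o)$, the value $\mathbb Ef$ has not increased. In the new model, $Pr(A|U)=1/2$, and $f=f(o,0)$ on the outer worlds of positive probability. Hence $2\,\mathbb Ef=\mathbb E(g\,|\,U)\ge0$. This proves the claim.

Let $G^\circ$ and $D^\circ$ be obtained from $G$ and $GH$, respectively, by deleting $A$. Their truth values depend only on $w$. Each of them is either $\top$ or false at $o$. We distinguish three cases.

*Case 1: $A$ occurs in neither $G$ nor $H$.* Then $\Delta=0$, and the claim applies.

*Case 2: $A$ occurs in $H$ but not in $G$.* For the upper function, $\Delta=-[D^\circ]$ is largest at $o$, and the claim applies. For the lower function, the claim applies if $D^\circ=\top$, and the rank is 0 if $l=0$.

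So let $l>0$, and let $D^\circ$ be false at $o$. For every $S_0$ of color $B$, the test model has $Pr(GH)=0$, and hence $Pr(G)=0$. Thus $G$ is false at $o$ and at all sets of color $B$. The simple set $J_1=\{S:G\text{ is true at }S\}$ therefore has color $A$ and fewer than $r$ elements. In every $J_1$-model, $G$ implies $A$, so $\mathbb Ef=\mathbb Ef^\circ$ for $f^\circ=[D^\circ]-l[G]$. In particular, $\mathbb Ef^\circ\ge0$ holds in all $\mathcal S$-models. By the claim, it has rank at most $2r$. So $\mathbb Ef\ge0$ has rank at most $3r$.

*Case 3: $A$ occurs in $G$.* Now $f(w,A)=\Delta(w)$, and $f$ vanishes for the other labels. A test model for a set of color $B$ has $\mathbb Ef=\Delta(o)/4$, so $\Delta(o)\ge0$.

Suppose that $G^\circ=\top$. For the upper function, $\Delta=u-[D^\circ]$ is largest at $o$, and the claim applies. For the lower function, $\Delta=[D^\circ]-l$ is smallest at $o$, so $f\ge0$ and the rank is 0.

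Suppose that $G^\circ\ne\top$. Then $\Delta(o)=0$. For $S_0$ of color $A$, the value $\mathbb Ef$ in the test model is a positive multiple of $\Delta(S_0)$, so $\Delta(S_0)\ge0$. The simple set $J_1=\{S:\Delta(S)<0\}$ therefore has color $B$ and fewer than $r$ elements. We have $f\ge0$ on every world that a $J_1$-model may use, so the rank is less than $r$. □

**Proof of Theorem 4.1.** a) Let $k=\lfloor2^m/m^3\rfloor$, and let $c$ be good. By Lemmas 3.1 and 4.3, $KB_c$ is an $m$-chain with tight answer $[1,1]$. Fix a derivation of a positive lower bound for $(U|A)$. This bound has rank greater than $M/1000$, since a test model for a set of color $B$ has $Pr(U|A)=0$.

Let $F_c$ be the first formula of the derivation whose rank exceeds $M/1000$. A taxonomic consequence of an earlier formula holds in the test models for all $S_0$, and so it belongs to $TKB_c$ already. Thus $F_c$ is the conclusion of an instance for $TKB_c$. By Lemma 4.4, each premise of this instance has rank at most $6r$.

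There are at most $2^{n+4}$ conjunctive events, and hence at most $|\mathcal R|\cdot2^{(n+5)(2k+2)}$ types. Let $\mathcal C$ be the set of good colorings whose instances have one given type, and suppose that it is nonempty. Let $J$ be the set of all $S$ on which these colorings agree.

Fix $c\in\mathcal C$. The outer worlds and the worlds $(S,c(S))$ satisfy $TKB_c$. For $S\notin J$, each of $(S,A)$ and $(S,B)$ satisfies some $TKB_d$ with $d\in\mathcal C$, and $(S,0)$ is their intersection. By Lemma 2.1, every $J$-model of the premises satisfies $F_c$. Adding to $J$ at most $6r$ sets for each premise, we obtain
$$M/1000<\operatorname{rank}(F_c)\le|J|+6rk .$$
Therefore $|\mathcal C|\le2^{M-|J|}\le2^{M-M/1000+18n^2k}$. There are at least $2^{M-1}$ good colorings, so
$$\log|\mathcal R|\ \ge\ \frac M{1000}-18n^2k-(n+5)(2k+2)-1\ \ge\ \frac M{1000}-19n^2k .$$
Since $M=\Theta(2^m/\sqrt m)$ and $n^2k\le2^m/m$, part a) follows.

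b) For an $m$-chain, let $\mathcal M$ be the family of the sets $\{i:\omega\models E_i\}$, where $\omega$ satisfies $TKB$. The tight answer depends only on $\mathcal M$ and the given bounds. The family $\mathcal M$ is closed under intersection. Writing $E_I$ for the conjunction of all $E_i$ with $i\in I$, we thus have $I\in\mathcal M$ iff $TKB$ entails none of the formulas
$$E_I\to\bot,\qquad E_I\to E_j\quad(j\notin I). \tag{2}$$
Take one rule for each $\mathcal M$. Its premises are the chain, its guard lists the outcomes of all tests (2), and its relation gives the tight answer. These outcomes are determined by $\mathcal M$. By Alekseev's theorem [1] (see also [20]), the number of intersection-closed families on $m$ points is $2^{(1+o(1))\binom m{\lfloor m/2\rfloor}}$.

c) The first rule concludes $(H|G)[1,1]$ under the guard $TKB\models G\to H$. The second concludes $(H|G)[0,1]$. The third has as premises the chain and one pattern $(H|G)$ for each formula $G\to H$ in (2). Its relation contains all tuples for which the conclusion about $(E_m|E_1)$ follows when the variables are read as different basic events. This rule is sound, because substitution preserves logical consequence. The first two rules supply it with premises that describe $\mathcal M$ exactly, so it derives the tight answer. □

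## 5 THE NUMBER OF OPERANDS

We now disregard the guards and count only arithmetic expressions. A set $\mathcal F$ of real rational functions in $4m-4$ variables *covers* an $m$-chain iff some member of $\mathcal F$ is defined at the bounds of the chain and equals the upper end of its tight answer. If a locally complete rule is built from rational functions by minima, maxima, and arbitrary case distinctions, then these functions cover all $m$-chains.

**Theorem 5.1** *A smallest set of rational functions that covers all $m$-chains has $2^{(2+o(1))m^2}$ members. The same holds for the $m$-chains with $TKB=\emptyset$, point probabilities, and at most $4m$ basic events.*

We will encode threshold functions in chains. For $x\in\{0,1\}^n$, let
$$\psi(x)=(1,\ x_1,\dots,x_n,\ x_1x_2,\dots,x_{n-1}x_n).$$
A *chain threshold function* is a function $\tau(x)=[w\cdot\psi(x)>0]$, where $w\cdot\psi(x)\ne0$ for all $x$. We count these functions by the method of Zuev [24], which rests on a theorem of Odlyzko [18] about random spans. Baldi and Vershynin [3] extended it to polynomials with all monomials up to a given degree. We need a version for the sparse vectors $\psi(x)$.

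**Lemma 5.2** *There are at least $2^{(2-o(1))n^2}$ chain threshold functions.*

**Proof.** The functions correspond to the regions of the arrangement of the hyperplanes $\psi(x)^\perp$. An arrangement has at least as many regions as intersection subspaces [3, Lemma 2.2]. So it suffices to count the subspaces spanned by vectors $\psi(x)$.

Fix a small $\varepsilon>0$, and let $N=\lfloor(2-\varepsilon)n\rfloor$. Draw $x^1,\dots,x^N$ independently and uniformly. Let $Y$ be the number of $x$ such that $\psi(x)$ lies in the span of the $\psi(x^j)$. Let $P_s$ be the probability that $s$ independent uniform points satisfy a relation $\sum_j\lambda_j\psi(x^j)=0$ in which no $\lambda_j$ is zero. Then
$$\mathbb EY\le2^n\sum_{s=2}^{N+1}\binom N{s-1}P_s . \tag{3}$$
To bound $P_s$, we view the $s$ points as the rows of a random 0/1-matrix with $n$ columns.

Let $s\le\varepsilon n$. If the relation exists, the matrix has rank less than $s$. Then some $n-s+1$ columns each lie in the span of their predecessors, which is a proper subspace of $\mathbb R^s$. For each column this has conditional probability at most $1/2$. So $P_s\le\binom n{s-1}2^{s-1-n}$, and these terms contribute at most $2^{O(\varepsilon\log(1/\varepsilon))n}$ to (3).

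Let $s>\varepsilon n$. Reveal the first column. Then reveal column $i+1$, for $i=1,\dots,n-1$, in two steps: first in the rows with $x^j_i=1$, then in those with $x^j_i=0$. The step for the value $b$ imposes the equation
$$\sum_{j:\ x^j_i=b}\lambda_jx^j_{i+1}=0,$$
which every relation among the $\psi(x^j)$ satisfies. Let $\Lambda\subseteq\mathbb R^s$ be the solution space of the equations imposed so far. If the relation exists, then $\Lambda$ always contains a vector without zero entries. Its dimension then drops at most $s-1\le N$ times, so at least $\varepsilon n-2$ of the $2n-2$ steps leave $\Lambda$ unchanged.

A column has fewer than $s/4$ zeros or fewer than $s/4$ ones with probability at most $2e^{-s/8}$. By independence, this happens for at least $\varepsilon n/4$ columns only with probability $2^{-\Omega(n^2)}$. In the remaining case, at least $\varepsilon n/2-2$ steps reveal $s/4$ or more bits and leave $\Lambda$ unchanged.

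By the Littlewood–Offord inequality of Erdős [8], a combination of $h$ independent uniform bits with nonzero coefficients vanishes with probability $O(h^{-1/2})$. So, given the past and a vector in $\Lambda$ without zero entries, such a step leaves $\Lambda$ unchanged with probability $O(s^{-1/2})$. A union bound over the at most $4^n$ sets of steps gives $P_s\le2^{-\Omega(n\log n)}$, with constants depending on $\varepsilon$. These terms contribute $o(1)$ to (3).

Hence $\mathbb EY\le2^{\delta n}$ with $\delta=O(\varepsilon\log(1/\varepsilon))$. At least half of the $2^{nN}$ tuples have $Y\le2^{\delta n+1}$, and at most $2^{(\delta n+1)N}$ of these share one span. So there are at least $2^{(n-\delta n-1)N-1}$ spans. Letting $\varepsilon$ tend to 0 proves the lemma. □

**Proof of Theorem 5.1.** *Upper bound.* With $\mathcal M$ as in Section 4, take nonnegative weights on the members of $\mathcal M$, normalized so that $E_1$ has weight 1. The least upper bound is the maximum weight of $E_1E_m$ subject to this normalization and the $4m-4$ homogeneous inequalities of the chain. It is attained at a vertex.

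All these constraints are expressed in the weights of the $2m-1$ events $E_i$ and $E_iE_{i+1}$. So a vertex has at most $2m-1$ nonzero coordinates. By Cramer's rule, its value is a rational function of the bounds that is determined by its support and a choice of tight constraints. There are at most $(2^m+1)^{2m-1}2^{4m-3}=2^{2m^2+O(m)}$ such choices.

*Lower bound.* For $x\in\{0,1\}^n$ and $b\in\{0,1\}$, define a *word* of length $m-2$ by
$$z(x,b)=(1,\ x_1,\dots,x_n,\ 1,\ a_0,1,\dots,a_d,1,\ b,1,\ 1-b,1,\ t_1,t_2,t_3,t_1,\ 1,\dots,1).$$
Here $a_0,\dots,a_d$, with $d=\lfloor\log n\rfloor$, are the binary digits of $n-\sum_ix_i$, as in Berger's code [6]. Moreover, $t_j=[j\ne1+x_1+x_2]$. We take the largest $n$ that leaves at least one final 1, so $n=m-O(\log m)$.

Let $\phi(z)$ list the entries of $z$ and the products of neighboring entries. Let $V$ be the span of all $\phi(z(x,b))$. No coordinate vanishes identically on $V$. Put $\phi_0(x)=\phi(z(x,0))$, and let $V_0$ be the span of these vectors. The neighbors of $b$ and $1-b$ are constant, so $\phi(z(x,b))=\phi_0(x)+be$ for a fixed vector $e$, and $V=V_0\oplus\mathbb Re$.

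Let $\tau$ be a chain threshold function. Consider the linear forms $w$ on $V_0$ with
$$(2\tau(x)-1)\,w(\phi_0(x))\ge1\quad\text{for all }x .$$
They form a polyhedron, which is nonempty because $\psi(x)$ is part of $\phi_0(x)$. It contains no line, so it has a vertex $w_\tau$. Choose $\dim V_0$ points $x$ whose constraints are tight at $w_\tau$ and whose vectors $\phi_0(x)$ are linearly independent. For these points, the vectors $\phi(z(x,\tau(x)))$ span the hyperplane
$$H_\tau=\{v+\beta e:\ v\in V_0,\ w_\tau(v)=2\beta-v_1\}$$
of $V$. This hyperplane determines $w_\tau$, and hence $\tau$. Let $Z$ consist of the chosen words $z(x,\tau(x))$ and one word $z^*$ with $\phi(z^*)\notin H_\tau$. Then $\phi(Z)$ is a basis of $V$.

We now build the events. Let $W\subseteq\{0,1\}^m$ consist of $(1,z^*,1)$ and all $(1,z,0)$ and $(0,z,1)$ with $z\in Z$. Then $|W|\le4m$. Take a basic event $B_y$ for each $y\in W$, let $E_i$ be the conjunction of all $B_y$ with $y_i=0$, and let $TKB=\emptyset$. The possible truth vectors of $(E_1,\dots,E_m)$ are the all-ones vector and the componentwise minima of nonempty subsets of $W$. In particular, $E_2=E_{m-1}=\top$.

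For a strictly positive distribution $\theta$ on $Z$, put $p=\sum_z\theta_z\phi(z)$. All coordinates of $p$ are positive, since $\phi(Z)$ spans $V$. Read them as the probabilities of $E_2,\dots,E_{m-1}$ and of the conjunctions of their neighboring pairs, and let $Pr(E_1)=Pr(E_m)=1/2$. Give the chain the resulting conditional probabilities as point values. These values are rational functions of $p$ that do not depend on $\tau$. Since $E_2=\top$ and $p$ is positive, they in turn force all the stated probabilities.

In every model, the truth vector of $(E_2,\dots,E_{m-1})$ has distribution $\theta$. To see this, consider first
$$1-t_1-t_2-t_3+t_1t_2+t_2t_3+t_3t_1 .$$
This expression is linear in $\phi$, nonnegative, zero on all words, and 1 on the all-ones vector. Its mean is 0, so the all-ones vector has probability 0. Next, consider the sum of the entries in the positions of the $x_i$, of $b$ and $1-b$, and of $t_1,t_2,t_3$, plus $\sum_j2^ja_j$. It equals $n+3$ on all words and is smaller on a minimum of different words. Its mean is $n+3$, so only the words in $Z$ have positive probability. Linear independence now determines their distribution.

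Among the remaining truth vectors, only $(1,z^*,1)$ makes both $E_1$ and $E_m$ true. The vectors $(1,z,0)$, $(0,z,1)$, and $(0,z,0)$ are available for all $z\in Z$. So models exist, and for $\theta_{z^*}<1/2$ the least upper bound of $Pr(E_m|E_1)$ is $2\theta_{z^*}$. The chain is consistent. It is also coherent: no value is 0, no two events are disjoint, and a value is 1 exactly if the corresponding implication holds throughout $W$.

The coefficient $\theta_{z^*}$ is a linear form $\ell_\tau(p)$ on $V$ with kernel $H_\tau$. Thus the least upper bound equals $2\ell_\tau(p)$ on a nonempty open subset of the affine space $V_1=\{p\in V:p_1=1\}$. Let a finite set $\mathcal F$ cover these chains. Finitely many proper algebraic subsets cannot cover an open set. Hence some member of $\mathcal F$, viewed as a rational function of $p\in V_1$, is identical to $2\ell_\tau$. The forms $\ell_\tau$ have different kernels, and $V_1$ spans $V$, so different $\tau$ require different members. Lemma 5.2 gives $|\mathcal F|\ge2^{(2-o(1))m^2}$. □

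## 6 DISCUSSION

The system in Theorem 4.1 b) is a lookup table with one entry for every possible taxonomy on the $m$ events. By part a), no system with at most $2^m/m^3$ premises per rule improves on this table by more than a constant factor in the exponent. Part c) shows that some such limit is necessary as long as the arithmetic is unrestricted. With enough premises, the whole table can be hidden in the relation of one rule.

The doubly exponential bound uses taxonomies of exponential size. Large taxonomies are unavoidable, since the proof of part b) needs only one rule for each family $\mathcal M$ that actually occurs. The bound also depends on the conjunctive language of [14]. With disjunctions, each formula $X_S\to c(S)$ could be weakened to $X_S\to A\vee B$, and the colorings would no longer have to be told apart.

Theorem 5.1 depends on neither of these features. Its examples have an empty taxonomic knowledge-base and linearly many basic events, and it permits any guards. However, it counts rational operands, and so it does not bound the size of programs that do further arithmetic on the results of minima and maxima. Neither theorem is a lower bound on running time: for rational bounds, linear programming computes the tight answer of an $m$-chain in time $2^{O(m)}$ times a polynomial in the input size.

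## 7 SUMMARY AND CONCLUSIONS

For sound rules over conjunctive events with conjunctive guards and at most $k$ premises, where $2m-2\le k\le2^m/m^3$, a smallest complete system for chains of $m$ events has $2^{\Theta(2^m/\sqrt m)}$ rules. This remains true under unlimited iteration, and even if only a positive lower bound is required where the tight answer is $[1,1]$. With arbitrary guards, $2^{(2+o(1))m^2}$ rational operands are necessary and sufficient for the least upper bounds. For chains, this confirms Lukasiewicz's expectation that rules in the format of [14] cannot be carried over to substantially larger premises: a locally complete CHAINING rule for 13 events would already have more than $10^{20}$ operands.
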